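# Long Lists Help Online Clustering of Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of contextual cascading bandits with $u$ users, $m$ hidden clusters, dimension $d$ and lists of length $K$. The best known $T$-round regret bound, due to Li and Zhang (2018), has leading term $d\sqrt{mKT}\ln T$ and so grows with $K$. We show that the regret decreases with $K$. For cluster gap $\gamma$ and item eigenvalue $\lambda_x$, our algorithm *Probe-CLUB* has leading term

$$\tilde O\Big(d\sqrt T+d\sqrt{mT}\,e^{-K\gamma\sqrt{\lambda_x}/20}+\sqrt{dmT}\,e^{-K\gamma\lambda_x/8}\Big).$$

When $m$ is polynomial in $d$, a lower bound matches all three terms up to logarithms and the constants in the exponents. Given $\gamma$, the known cost $ud/(\gamma^2\lambda_x)$ of identifying the clusters also falls, by a factor between $K$ and $K^2$, down to a floor of order $u$.

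## 1. Introduction

In the cascade model (Craswell et al. 2008), a user reads a recommended list from the top and leaves at the first item she likes. A recommender therefore sees feedback on only a prefix of its list. With many users, it can compensate by pooling those with the same preferences, but it must first find out who they are.

Li and Zhang (2018) formalized this problem with linear click probabilities. Their main theorem bounds the regret of the algorithm CLUB-cascade by

$$O\Big(d\sqrt{mKT}\ln T+u\Big(\frac{d}{\gamma^2\lambda_x}+\frac1{\lambda_x^2}\Big)\ln T\Big).\tag{1}$$

In this bound a longer list makes learning more expensive and does nothing for clustering. Later work removed the factor $\sqrt K$ for a single cluster. This suggests that the right rate is $d\sqrt{mT}$, the cost of $m$ separate linear bandits.

We show that this is so only for short lists. The $\sqrt T$ term of the minimax regret passes through three regimes, shown here up to logarithms, for $m$ polynomial in $d$ and under the conditions of Theorem 4.

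| List length | Rate |
|---|---|
| $K\le \frac1{\gamma\sqrt{\lambda_x}}$ | $d\sqrt{mT}$ |
| $\frac{10\ln m}{\gamma\sqrt{\lambda_x}}\le K\le\frac1{\gamma\lambda_x}$ | $d\sqrt T+\sqrt{dmT}$ |
| $K\ge\frac{10\ln m}{\gamma\lambda_x}$ | $d\sqrt T$ |

The upper bounds come from an instance-dependent one. If the click probabilities on the best list sum to $s$, the leading term is multiplied by $(1+s)e^{-s}$, and this factor is optimal. We also reduce the clustering cost, allow arbitrary user sequences, and drop the sub-Gaussian condition on items.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm, the bounds and their limitations, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Related Work

Cascading bandits with a fixed item set were studied by Kveton et al. (2015). Vial et al. (2022) found their minimax regret up to logarithms and observed that the hard instances have click probabilities near $1/K$. Our lower bounds use this observation.

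For one linear model, Vial et al. (2022) obtained the leading term $\tilde O(\sqrt{d(d+K)T})$, and Liu et al. (2023) obtained $\tilde O(d\sqrt T)$. The closest result on list length is by Choi, Lee, and Oh (2025). Without clustering, they proved that regret can decrease with $K$, with the bound $\tilde O(\min\{K\bar p^{K-1},1\}d\sqrt T)$, where $\bar p<1$ bounds the probability that an item is skipped. We need no such uniform bound: most items may have click probability zero. When all click probabilities are about $s/K$, their factor reads $\min\{Ke^{-s},1\}$ and ours is $(1+s)e^{-s}$.

Online clustering of bandits was introduced by Gentile, Li, and Zappella (2014), and Li et al. (2019) allowed non-uniform user frequencies. Yang et al. (2024) extended (1) to a federated setting, with a weaker sub-Gaussian condition and the same leading term. For $K=1$, Li et al. (2025) removed that condition through uniform exploration. They proved regret $\tilde O(d\sqrt{mT}+ud/(\gamma^2\lambda_x))$ for known $\gamma$, and a user term $ud/(\gamma^5\lambda_x^2)$ for unknown $\gamma$. Our sampling phase follows their idea. None of these clustering bounds improves with $K$.

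## 3. Problem Setup

In round $t\in[T]$, the agent receives a user $i_t\in[u]$ and a collection $D_t$ of $L_t\ge K$ items in the unit ball of $\mathbb R^d$. Items are indexed in the order they were drawn, and equal feature vectors count as different items. The agent shows an ordered list $X_t$ of $K$ distinct items.

Each item $x$ attracts the user independently with probability $y_t(x)=\theta_{j(i_t)}^\top x\in[0,1]$. The user clicks the first attractive item. The agent observes the outcomes of the *examined* items: those up to and including the click, or all $K$ if there is none.

**Cluster regularity.** The map $j:[u]\to[m]$ and the vectors $\theta_j$ are unknown. They satisfy $\|\theta_j\|\le1$ and $\|\theta_j-\theta_{j'}\|\ge\gamma$ for $j\ne j'$, where $\gamma\in(0,2]$.

**User arrivals.** The sequence $(i_t,L_t)_{t\le T}$ is arbitrary, and is fixed or drawn before the interaction. This includes uniformly random users.

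**Item regularity.** Given that sequence, all items are independent draws from one unknown distribution with $\mathbb E[xx^\top]\succeq\lambda_xI$, where $\lambda_x>0$. Taking traces gives $\lambda_x\le1/d$.

Let $X_t^*$ consist of the $K$ best items of $D_t$, and put

$$Q_t=\prod_{x\in X_t}(1-y_t(x)),\qquad Q_t^*=\prod_{x\in X_t^*}(1-y_t(x)).$$

The regret is $R(T)=\mathbb E\sum_tR_t$, where $R_t=Q_t-Q_t^*$.

## 4. Algorithm and Results

### Notations

The *mass* of a list is the sum of its click probabilities. Let $s_t$ and $s_t^*$ be the masses of $X_t$ and $X_t^*$, and define

$$\Delta_t=s_t^*-s_t,\qquad \varrho_t=\frac{\Delta_t}{1+s_t^*},\qquad\phi(s)=(1+s)e^{-s}\le1.$$

The list length enters through

$$a=K\gamma\lambda_x,\qquad b=K\gamma\sqrt{\lambda_x},\qquad\psi=\frac1{b^2}+\frac1a=\frac1{K^2\gamma^2\lambda_x}+\frac1{K\gamma\lambda_x}.$$

Set $N=\lceil8dKT/\lambda_x\rceil$, $\iota=\lceil10\ln N\rceil$, $S=\lceil\log_2(2KT)\rceil$ and $\epsilon_\ell=2^{-\ell}$. Then $\iota\ge21$ and $S+1\le\iota$. The symbol $\tilde O$ hides absolute constants and powers of $\iota$. Finally, let

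$$\Lambda=\frac{200d\iota^2}{\gamma^2},\qquad\tau=\frac{9\iota}K,\qquad n_0=\begin{cases}\lceil20\Lambda(\tau+2\gamma)/\lambda_x\rceil&\text{if }a<1,\\ \infty&\text{if }a\ge1.\end{cases}$$

### Algorithm

We begin with a learner for a single weight vector. Whether an item is examined depends on the outcomes of other items, so ordinary regression has a design that depends on its own noise. To avoid this, we convert one click into a nearly unbiased label for every item of a block, examined or not.

Let $P_k$ be the Legendre polynomials and put $g(z)=\sum_{k=0}^{\iota-1}(2k+1)P_k(1-2z)$. Kernels of this kind are a classical tool for removing bias (Tsybakov 2009, Chapter 1).

**Lemma 1.** *Let $P$ be a set of items with mass at most $2$. Give each $x\in P$ an independent uniform stamp $\sigma_x\in[0,1]$, and show $P$ at the head of the list in increasing order of stamps. Put $\tilde y(x)=g(\sigma_x)\mathbf 1\{x\text{ is clicked}\}$. Then*

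$$|\tilde y(x)|\le\iota^2,\qquad\mathbb E\,\tilde y(x)^2\le\iota^2y(x),\qquad|\mathbb E\,\tilde y(x)-y(x)|\le y(x)/T.$$

Algorithm 1 feeds these labels into the layered scheme of Auer (2002) and Chu et al. (2011). It also uses three other known devices:

- acceptance and rejection for top-$K$ selection (Bubeck, Wang, and Viswanathan 2013);
- weighting by variance and uncertainty (Vial et al. 2022; Zhou and Gu 2022);
- moving uncertain items to the front (Choi, Udwani, and Oh 2023).

**Algorithm 1: Sup-cascade$(\kappa)$, for $\kappa\in\{1,d\}$.** Let $\beta=8\iota\sqrt{2\kappa\iota}$. Each layer $\ell\in[S]$ starts with $V_\ell=I$ and $\zeta_\ell=0$. Its estimate is $\hat y_\ell(x)=x^\top V_\ell^{-1}\zeta_\ell$ and its width is $\mathrm{wd}_\ell(x)=\beta\sqrt{x^\top V_\ell^{-1}x}$. Below, $k$ is always the current number of free slots. On an item set $D$:

1. Start with an empty list, $A=D$, $v_1=1$, and all $B_\ell$ empty.
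2. For $\ell=1,\dots,S$:
   - Let $B_\ell$ be the items of $A$ with $\mathrm{wd}_\ell(x)>\epsilon_\ell$, or the first $k$ of them if there are more. Move them from $A$ to the list. If now $k=0$, leave the loop.
   - Let $\hat c$ be the $k$-th largest value of $\hat y_\ell$ on $A$. Move the items with $\hat y_\ell>\hat c+2\epsilon_\ell$ to the list, and delete those with $\hat y_\ell<\hat c-2\epsilon_\ell$.
   - Let $v_{\ell+1}$ be $\hat c+3\epsilon_\ell$ clipped to $[\epsilon_\ell,1]$.
3. Fill any free slots with the first items of $A$.
4. Draw $\ell$ uniformly from $\{0,\dots,S\}$. If $\ell=0$, show the list in uniformly random order and end the round.
5. Otherwise let $P$ be the first $\min\{|B_\ell|,\lceil1/v_\ell\rceil\}$ items of $B_\ell$, with $P$ empty if $B_\ell$ is. Show $P$ as in Lemma 1, followed by the rest of the list. With $w(x)=1/\max\{v_\ell,\mathrm{wd}_\ell(x)\}$, update
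$$V_\ell\leftarrow V_\ell+\sum_{x\in P}w(x)xx^\top,\qquad\zeta_\ell\leftarrow\zeta_\ell+\sum_{x\in P}w(x)\tilde y(x)x.$$

The second step of the loop moves fewer than $k$ items and deletes none of the $k$ largest estimates. The list can therefore always be filled.

Algorithm 2 serves each user alone until her weight vector is known to within $\gamma/4$, and then assigns her to a group. For an unassigned user $i$, let $\mathcal O_i$ be the items she has examined, and put

$$G_i(\vartheta)=\sum_{x\in\mathcal O_i}\frac{xx^\top}{\vartheta^\top x+\gamma}.$$

Let $\hat\theta_i$ maximize, within a factor $e$, the Bernoulli likelihood of her outcomes over $\{\|\vartheta\|\le1:\ 0\le\vartheta^\top x\le1\text{ for all }x\in\mathcal O_i\}$. This is a convex program.

**Algorithm 2: Probe-CLUB.** The inputs are $T,\gamma,\lambda_x$. In round $t$, with $i=i_t$:

1. If $i$ is assigned, serve her with her group's copy of Sup-cascade$(\kappa_t)$ and end the round. Here $\kappa_t=1$ if $L_t\le N$, and $\kappa_t=d$ otherwise.
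2. *Sampling phase.* If $|\mathcal O_i|<n_0$, show the first $K$ items of $D_t$ in order.
3. *Private phase.* Otherwise run her own copy of Sup-cascade$(1)$ on the first $\min\{L_t,N\}$ items.
4. Update $\hat\theta_i$. If $G_i(\hat\theta_i)\succeq\Lambda I$, assign $i$ to a group whose representative is at distance less than $\gamma/2$ from $\hat\theta_i$. If there is none, open a group for her with representative $\hat\theta_i$ and fresh learners.

### Analysis

**Theorem 2.** *Let $W_j=\mathbb E\sum_{t:\,j(i_t)=j}\kappa_t\,\phi(s_t^*)^2$. Under the assumptions of Section 3, Probe-CLUB satisfies*

$$R(T)\le\tilde O\Big(\sum_{j=1}^m\sqrt{dW_j}+md^2+u+ud\psi\Big).\tag{2}$$

*In particular,*

$$R(T)\le\tilde O\Big(d\sqrt T+d\sqrt{mT}\,e^{-b/20}+\sqrt{dmT}\,e^{-a/8}+md^2+u+ud\psi\Big).\tag{3}$$

Since $\psi\le3/(K\gamma^2\lambda_x)$ and $md^2+u\le8ud/(\gamma^2\lambda_x)$, the bound (3) is never larger than (1), up to logarithms. Its $\sqrt T$ terms can be attained without knowing $\gamma$.

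**Corollary 3.** *Suppose $\gamma$ is unknown.*

1. *With uniformly random users and the inputs $T,m,\lambda_x$, a variant of Probe-CLUB satisfies (3) with $ud\psi$ replaced by $ud/(\gamma^2\lambda_x)$.*
2. *With arbitrary users and only the inputs $T,\lambda_x$, a variant satisfies (3) with $ud\psi$ replaced by $u^2\psi^2$.*

**Proof sketch for Theorem 2.** The full proof is in Appendix A. Lemma 1 makes the design of each layer independent of that layer's noise. This yields $\sum_t\varrho_t^2=\tilde O(\kappa d)$. We also have $R_t\le8\phi(s_t^*)\varrho_t+11\varrho_t^2$, so Cauchy–Schwarz gives the first two terms of (2).

At most one cluster has $\|\theta_j\|<\gamma/2$. For every other cluster, a random list already has expected mass at least $a/2$. If the item set is so large that $\kappa_t=d$ is needed, the best list has expected mass at least $b/5$. These facts give the two exponentials.

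In the sampling phase, every round without a click supplies $K$ samples, and items with click probability near $1/K$ have variance near $1/K$. Together these save a factor $K^2$. Items with larger click probabilities need more samples, but a low-regret learner must list most of them anyway. The private phase collects those samples.

### Lower Bounds

Let $R^*(T)$ be the minimax regret over the instances of Section 3 with uniformly random users, at most $m$ clusters, and item sets of any constant size.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge5$, $\lambda_x\le c/d$ and $u\ge2m$. Let $r\ge1$ be an integer with $2\le m\le\binom{\lfloor(d-1)/2\rfloor}{r}$ and $\gamma\sqrt r\le c$.*

1. *For $T\ge md^2$,*
$$R^*(T)\ge c\big(d\sqrt T+d\sqrt{mT}\,e^{-Crb}+\sqrt{dmT}\,e^{-Cra}\big).$$
2. *Let $1\le s\le\sqrt K/8$, $rb\le1/6$ and $T\ge s^2md^2$. Every algorithm has regret at least $c\,\phi(s)\,d\sqrt{mT}$ on some instance in which $|s_t^*-s|\le1$ in all rounds.*
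3. *If $b\le c$ and $T\ge u/b^4$, then $R^*(T)\ge cu/b^2$. If $K\lambda_x\ge1$, $a\le c$ and $T\ge u/a^2$, then $R^*(T)\ge cu/a$. Both bounds hold with two clusters whose weight vectors are known.*

### Discussions

When $m$ is polynomial in $d$, we can take $r$ constant. Then (3) and part 1 give the table in Section 1. Part 2 shows that the factor $\phi$ in (2) has the right order. Part 3 shows that both terms of $\psi$ occur.

Dropping the sub-Gaussian condition matters. Bound (1) assumes that $(v^\top x)^2$ is sub-Gaussian with variance parameter at most $\lambda_x^2/(8\ln(4L_t))$ for every unit vector $v$. Li et al. (2025) doubted that natural distributions satisfy this. Lemma 11 shows that for $d\ge2$ no distribution does.

The results have the following limitations.

- Our leading term carries $\iota^{7/2}$, where (1) has $\ln T$.
- The constants in the exponents do not match.
- In the ranges of part 3, the user terms in the upper and lower bounds differ by a factor $\tilde O(d)$.
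- The term $ud\psi$ requires knowledge of $\gamma$. The first part of Corollary 3 uses the exact value of $m$ instead, whereas CLUB-cascade uses $m$ only inside a logarithm.

## 5. Conclusions

Long lists reduce both the cost of learning within clusters and the cost of finding them. The $\sqrt T$ term changes at two thresholds, $K\approx1/(\gamma\sqrt{\lambda_x})$ and $K\approx1/(\gamma\lambda_x)$, and beyond the second it no longer depends on the number of clusters. We leave open the exact user term and the extension to generalized linear rewards.

## A. Proof of Theorem 2

Throughout the appendices we write $\lambda=\lambda_x$. Lemmas 8–11 are in Appendix C.

### One weight vector

**Lemma 5.** *Run Sup-cascade$(\kappa)$ with one weight vector $\theta$ on a fixed sequence of at most $T$ item sets. Suppose that $\kappa=d$, or that every set has at most $N$ items. With probability at least $1-2T\iota e^{-\iota}$,*

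$$\sum_t\varrho_t^2\le\Gamma_\kappa:=10^5\kappa d\iota^7.\tag{4}$$

*On this event, every set $\mathcal T$ of rounds satisfies*

$$\sum_{t\in\mathcal T}R_t\le8\Big(\Gamma_\kappa\sum_{t\in\mathcal T}\phi(s_t^*)^2\Big)^{1/2}+11\Gamma_\kappa.\tag{5}$$

**Proof.** Inequality (5) follows from (4), Lemma 8 and Cauchy–Schwarz, so we prove (4). Call layer $\ell$ *accurate* if $|\hat y_\ell(x)-y(x)|\le\mathrm{wd}_\ell(x)$ for every offered item in every round.

*Selection.* Suppose the layers below $\ell$ are accurate. We claim that on entering iteration $\ell$, with $\ell=S+1$ standing for Line 3,

$$v_\ell-12\epsilon_\ell\le y(x)\le v_\ell\qquad\text{for all }x\in A.\tag{6}$$

This is trivial for $\ell=1$. If layer $\ell$ is accurate and the loop continues after $B_\ell$ is removed, every remaining estimate has error at most $\epsilon_\ell$. The true $k$-th largest value is then within $\epsilon_\ell$ of $\hat c$. Hence the items moved next belong to every best completion of the list, and the deleted items belong to none. The survivors satisfy $|y-\hat c|\le3\epsilon_\ell$. Since $\hat c\ge-\epsilon_\ell$, the lower clip is inactive, and (6) holds for $\ell+1$.

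By (6), moving one item of $B_\ell$ to the list lowers the mass of the best completion by at most $12\epsilon_\ell$. Line 3 loses at most $12K\epsilon_{S+1}\le3/T$. Put $z_\ell=12\epsilon_\ell|B_\ell|$. If all layers are accurate, then

$$\Delta_t\le\sum_\ell z_\ell+3/T.\tag{7}$$

*Independence.* Let $\ell_t$ be the index drawn in Line 4 of round $t$. Generate in advance a stamp and an attraction variable for every item of every round. Let $\mathcal G_\ell$ be generated by all the $\ell_t$, together with the stamps and attraction variables of the rounds with $1\le\ell_t<\ell$.

The pair $(B_\ell,v_\ell)$ depends only on the item set, the lower layers and $V_\ell$. The update of $V_\ell$ uses no labels. The labels of a block depend only on that block's stamps and attraction variables, because the block is shown first. By induction over rounds, $\mathcal G_\ell$ therefore determines all lower layers, as well as all blocks, weights and matrices of layer $\ell$. Given $\mathcal G_\ell$, the labels of layer $\ell$ from different rounds are independent.

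*Accuracy.* Condition on $\mathcal G_\ell$ and suppose the lower layers are accurate. By (6), every block of layer $\ell$ has mass at most $v_\ell\lceil1/v_\ell\rceil\le2$, and its items satisfy $w(x)y(x)\le1$.

Fix a round and a unit vector $f$. Let $V=V_\ell$ and $\hat\theta=V^{-1}\zeta_\ell$ at that round, and put $c_x=w(x)f^\top V^{-1/2}x$. Summing over the items of earlier blocks,

$$f^\top V^{1/2}(\hat\theta-\theta)=\sum_xc_x(\tilde y(x)-y(x))-f^\top V^{-1/2}\theta.$$

Widths only decrease over time, so $|c_x|\le1/\beta$. Also $\sum_xc_x^2y(x)\le\sum_xc_x^2/w(x)\le1$.

A block has at most one nonzero label. By Lemma 1, its contribution $\sum_{x\in P}c_x\tilde y(x)$ is at most $\iota^2/\beta$ in absolute value. The variances of these contributions sum to at most $\iota^2$, and their total bias is at most $2/\beta\le1$. Bernstein's inequality with $h=2\kappa\iota$ gives, with probability at least $1-2e^{-h}$,

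$$|f^\top V^{1/2}(\hat\theta-\theta)|\le\iota\sqrt{2h}+\frac{4\iota^2h}{3\beta}+2\le\frac\beta2.$$

If the set has at most $N$ items, apply this with $f\propto V^{-1/2}x$ for each nonzero offered $x$. If $\kappa=d$, apply it on a $\frac12$-net of the sphere of size at most $5^d$, which gives $\|V^{1/2}(\hat\theta-\theta)\|\le\beta$. Either way, the layer fails in this round with probability at most $e^{-\iota}$. A union bound over the rounds and over the first inaccurate layer shows that all layers are accurate with probability at least $1-TSe^{-\iota}$.

*Potential.* Let $U_t=\min\{1,\sum_{x\in P}w(x)\,x^\top V_{\ell_t}^{-1}x\}$, computed before the update, with $U_t=0$ if $\ell_t=0$. The update multiplies $\det V_{\ell_t}$ by at least $1+U_t\ge e^{U_t/2}$. Since $w\le4KT$, we always have $\ln\det V_\ell\le d\ln(1+4K^2T^2)\le d\iota$. Thus $\sum_tU_t\le2d\iota^2$.

Let $\bar U_t$ be the mean of $U_t$ given the past. By Lemma 9, $\sum_t\bar U_t\le4d\iota^2+2\iota$ with probability at least $1-e^{-\iota}$.

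Suppose all layers are accurate, and let $n=|B_\ell|\ge1$. Every $x\in B_\ell$ has width above $\epsilon_\ell$, and $v_\ell\ge\epsilon_\ell$. Hence $w(x)\,x^\top V_\ell^{-1}x\ge\epsilon_\ell^2/(\beta^2v_\ell)$. By (6), $nv_\ell\le s_t+z_\ell$. Put $F(z)=z/(1+s_t+z)$. If $\ell_t=\ell$, the sum defining $U_t$ is at least

$$\frac{\epsilon_\ell^2}{\beta^2v_\ell}\min\Big\{n,\frac1{v_\ell}\Big\}\ge\frac{n^2\epsilon_\ell^2}{\beta^2(1+nv_\ell)^2}\ge\frac{F(z_\ell)^2}{144\beta^2}.$$

The last quantity is below $1$, so $\sum_\ell F(z_\ell)^2\le144\beta^2(S+1)\bar U_t$.

The function $F$ is increasing and subadditive, and $F(\Delta_t)=\varrho_t$. By (7) and Cauchy–Schwarz,

$$\varrho_t^2\le144\beta^2\iota^2\bar U_t+9\iota/T^2.$$

Summing over $t$ with $\beta^2=128\kappa\iota^3$ proves (4). $\square$

### One user

**Lemma 6.** *The expected regret on a user, up to and including the round of her assignment, is $O(1)+\tilde O(d\psi)$. This includes the case where she is never assigned.*

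**Proof.** Fix the user, with weight vector $\theta$ and $y(x)=\theta^\top x$. Consider the run in which Line 4 is never executed for her. It agrees with the real run until her assignment. We discard events of total probability $O(dT\iota e^{-\iota})$, which cost $O(1)$. By Lemma 10, she is assigned at the latest when $G_i(\theta)\succeq2\Lambda I$.

In the sampling phase, $R_t\le Q_t$. The expected regret there is thus at most the expected number of rounds without a click, and each such round examines $K$ items.

The items examined in this phase are i.i.d. draws from the item distribution, because examining an item depends only on earlier items and outcomes. If the horizon ends early, we extend this sequence, and the similar one below, by fresh draws.

If $\mathbb P(y>z)\le\lambda/2$, then $\mathbb E[xx^\top\mathbf 1\{y\le z\}]\succeq\lambda I/2$. Lemma 9 then gives, with probability at least $1-de^{-\iota}$:

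$$\text{the first }\lceil20\Lambda(z+\gamma)/\lambda\rceil\text{ sampled items make }G_i(\theta)\succeq5\Lambda I.\tag{8}$$

Let $\mu=\mathbb E[y\mathbf 1\{y>\tau\}]$. By Markov's inequality,

$$K\mu<4\iota\quad\Longrightarrow\quad\mathbb P(y>\tau/\lambda)\le\lambda\mu/\tau\le\lambda/2.\tag{9}$$

*The case $a\ge1$.* There is no private phase. If $K\mu\ge4\iota$, a round has no click with probability $(1-\mathbb Ey)^K\le e^{-4\iota}$, and the regret is $O(1)$. Otherwise apply (8) with $z=\tau/\lambda$. The number of rounds without a click is then $O(1)+\tilde O(d/a^2+d/a)=O(1)+\tilde O(d/a)$.

*The case $a<1$.* The sampling phase costs at most $\lceil n_0/K\rceil=O(1)+\tilde O(d\psi)$. If $\mathbb P(y>\tau)\le\lambda/2$, then (8) shows that she is assigned within this phase. Assume from now on that $\mathbb P(y>\tau)>\lambda/2$. Then $N\mu\ge N\tau\lambda/2\ge4\iota$.

In a private round, let $L_t'=\min\{L_t,N\}$, and let $s_t^*,\Delta_t,\varrho_t$ refer to the first $L_t'$ items. Let $H_t$ be the total mass of those items with $y>\tau$. Call the round *rich* if $L_t'\mu\ge4\iota$, and *poor* otherwise. By Lemma 9, we may assume that $H_t\ge\iota$ in rich rounds and $H_t<9\iota$ in poor rounds. We may also assume (4) for her private learner.

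In a rich round, $s_t^*\ge\min\{K\tau,H_t\}\ge\iota$, so $\phi(s_t^*)^2\le2e^{-\iota}$. Every round with $L_t>N$ is rich, so ignoring the later items costs at most $e^{-\iota}$ in such a round.

We show that the number of poor rounds up to her assignment is at most

$$n=\lceil(380\iota)^2\Gamma_1/a^2\rceil.$$

Given this, (5) bounds the regret of the private phase by $8\sqrt{\Gamma_1(n+1)}+11\Gamma_1+1=\tilde O(d/a)$, which proves the lemma.

If a poor round exists, then $K\mu<4\iota$ and (9) applies. Put

$$\eta=\frac{20\Lambda}{\lambda Kn},\qquad p=\frac1{19\iota^2}.$$

Since $n\ge76000\,d\iota^4(9\iota/a^2+1/a)$, we have $\eta/p\le1/(\tau/\lambda+\gamma)$.

Call an item *marked* if it is among the first $K$ items of one of the first $n$ poor rounds and satisfies $\tau+\gamma<y\le\tau/\lambda$. Let $G^0$ be the part of $G_i(\theta)$ that comes from the first $n_0$ sampled items. We pass from marked items to listed marked items, and then to examined marked items.

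First, $G^0+\eta\sum_{\text{marked}}xx^\top$ is a sum of independent terms of norm at most $1/\gamma$. Its mean dominates

$$\frac{20\Lambda}\lambda\,\mathbb E\big[xx^\top(\mathbf 1\{y\le\tau+\gamma\}+\mathbf 1\{\tau+\gamma<y\le\tau/\lambda\})\big]\succeq10\Lambda I.$$

By Lemma 9, we may assume that the sum dominates $5\Lambda I$.

Second, a poor round has $H_t<K\tau$. So fewer than $K$ of its items exceed $\tau$, and $s_t^*\le18\iota$. Each unlisted marked item can be exchanged for a different listed item with $y\le\tau$, which gains mass at least $\gamma$. By (4), the number of unlisted marked items is at most $\sum\Delta_t/\gamma\le19\iota\sqrt{n\Gamma_1}/\gamma$, where the sum runs over the $n$ poor rounds. Multiplied by $\eta$, this is $380\iota\Lambda\sqrt{\Gamma_1/n}/a\le\Lambda$. Hence

$$G^0+\eta\sum_{\text{marked, listed}}xx^\top\succeq4\Lambda I.\tag{10}$$

Third, condition on the sampling phase and on all item sets. For each of the $n$ poor rounds, let

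$$Y_t=\frac\eta p\,\mathbf 1\{H_t<9\iota\}\sum_{\text{marked, examined in round }t}xx^\top.$$

When $H_t<9\iota$, the round has at most $9\iota/\gamma$ marked items, so $\|Y_t\|\le9\iota/\gamma^2$.

The list is shuffled with probability at least $1/\iota$. If $M$ other listed items are attractive, a given item is then examined with probability $1/(1+M)$. By Jensen's inequality, this averages to at least $1/(1+18\iota)$. So the conditional mean of $Y_t$ dominates the contribution of round $t$ to (10).

Apply Lemma 9 to the terms of $G^0$, which are now deterministic, followed by the $Y_t$. Outside an event of probability $de^{-\iota}$, (10) implies $G^0+\sum_tY_t\succeq2\Lambda I$. Marked items satisfy $\eta/p\le1/(y+\gamma)$, so $G_i(\theta)\succeq2\Lambda I$ after the $n$-th poor round. $\square$

### Combining the bounds

At most $T$ users appear. By Lemma 10, with probability at least $1-Te^{-\iota}$, every assigned user has estimation error below $\gamma/4$. Estimates from one cluster are then less than $\gamma/2$ apart, and estimates from different clusters are more than $\gamma/2$ apart. All assignments are therefore correct.

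Generate two independent copies of the attraction variables and the agent's coins for every round. Use the first copy if the user is unassigned and the second otherwise. This does not change the law of the process.

Assignments depend only on the arrivals, the items and the first copies. Given these, and given correct assignments, each group learner faces one weight vector and a fixed sequence of item sets, so Lemma 5 applies. Sum (5) over the at most $2m$ group learners, use Jensen's inequality, and add Lemma 6 for each user. The failure events cost $O(1)$ in total. This proves (2).

To deduce (3), let $T_j$ be the expected number of rounds of cluster $j$. At most one cluster has $\|\theta_j\|<\gamma/2$, and it satisfies $W_j\le dT$.

For any other cluster, $0\le y\le\|\theta_j\|$ and $\mathbb Ey^2\ge\lambda\|\theta_j\|^2$. Hence

$$\mathbb Ey\ge\lambda\gamma/2,\qquad\mathbb P\big(y\ge\|\theta_j\|\sqrt{\lambda/2}\big)\ge\lambda/2.$$

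We use $\phi(s)^2\le2e^{-s}$, and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ for $Z\in[0,1]$. Since $s_t^*$ is at least the mass of the first $K$ items, $\mathbb E\phi(s_t^*)^2\le2e^{-a/4}$.

If $L_t>N$, form $K$ disjoint batches of $\lceil2/\lambda\rceil$ items. Their maxima are independent, each has mean at least $(1-e^{-1})\gamma\sqrt{\lambda/8}\ge\gamma\sqrt\lambda/5$, and their sum is at most $s_t^*$. So $\mathbb E\phi(s_t^*)^2\le2e^{-b/10}$.

Thus $W_j\le2T_j(e^{-a/4}+de^{-b/10})$. Now (3) follows from $\sum_j\sqrt{T_j}\le\sqrt{mT}$. $\square$

### Proof of Corollary 3

For part 1, we may assume $u\le T$. Proceed in stages with $\gamma'=1,\frac12,\frac14,\dots$, and let $\Lambda'$ be $\Lambda$ computed with $\gamma'$. Show the first $K$ items until every user has examined $\lceil40\Lambda'/\lambda\rceil$ items. At most $\iota$ stages can be completed. By (8) with $z=1$ and Lemma 10, with probability $1-O(1/T)$, all estimates have error below $\gamma'/4$ at the end of every stage.

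At the end of each stage, group all users afresh by the distance rule of Line 4, using $\gamma'$. Stop if there are $m$ representatives at pairwise distance at least $\gamma'$, and use Line 1 from then on.

Different representatives come from different clusters, so on stopping there is one per cluster. Every estimate is at distance less than $\gamma'/2$ from its own cluster's representative, and hence more than $\gamma'/2$ from the others. The grouping is therefore correct.

The procedure stops no later than the first stage with $\gamma'\le\gamma/2$. Every visit supplies a sample, so with uniform users this takes $\tilde O(ud/(\gamma^2\lambda))$ rounds in expectation. The later rounds are analyzed as above.

For part 2, regard $\psi$ as a decreasing function of the gap, and let $\gamma'$ solve $u\psi(\gamma')=\sqrt T$. Run Probe-CLUB with $\min\{\gamma',2\}$. If $\gamma'\le\gamma$, then (2) holds with $ud\psi(\gamma')=d\sqrt T$, while the bounds on $W_j$ still hold with the true gap. Otherwise $R(T)\le T\le u^2\psi(\gamma)^2$. $\square$

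## B. Proof of Theorem 4

We use Assouad's method (see Tsybakov 2009, Chapter 2) and bound the regret averaged over independent uniform signs. Let $\mathcal H$ be the history before the current round, including the agent's random seed. For a sign $\omega$ with conditional laws $\mathbb P_\pm$ of $\mathcal H$, Pinsker's inequality gives

$$\mathbb E\big|\mathbb E[\omega\mid\mathcal H]\big|=\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{\mathrm{KL}(\mathbb P_+,\mathbb P_-)/2}.\tag{11}$$

By convexity and the chain rule, this divergence is at most the expected sum of the Bernoulli divergences of the examined items. All click probabilities below are at most $1/2$. Hence $\mathrm{kl}(y,y')\le2(y-y')^2/y'$, and Lemma 8 gives $R_t\ge e^{-2s_t^*}\Delta_t$.

Unused item coordinates are filled with independent uniform values $\pm\sqrt\lambda$, and all weight vectors vanish on them. The constant $c$ is chosen last and sufficiently small.

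### Two item distributions

For $1\le n\le(d-1)/2$, let $x=(\frac12,\frac z{2\sqrt h},\xi)\in\mathbb R^{1+2n}$, where $z$ and $\xi$ are independent.

- **Dense.** Here $h=n$, $z$ is uniform on $\{\pm1\}^n$, and $\xi$ is uniform on $\{0,3\sqrt\lambda\}^n$. The item sets are so large that, with probability at least $0.9$, every support point occurs at least $K$ times.
- **Sparse.** Here $h=1$ and $z$ is uniform on $\{\pm e_1,\dots,\pm e_n\}$. We have $\xi=e_k/2$ with probability $16\lambda$ for each $k$, and $\xi=0$ otherwise. The item sets have size $40K$.

In both cases $\|x\|\le1$, $\mathrm{Cov}(\xi)\succeq2\lambda I$ and $\|\mathbb E\xi\|\le1/4$. The middle block is centered, is independent of the rest, and has second moment $I/(4n)\succeq\lambda I$. For the other two blocks,

$$\mathbb E(v_0/2+v^\top\xi)^2\ge(v_0/2+v^\top\mathbb E\xi)^2+2\lambda\|v\|^2\ge\lambda(v_0^2+\|v\|^2).$$

Indeed, the second term suffices if $\|v\|\ge|v_0|$, and otherwise the first is at least $v_0^2/16$. So item regularity holds.

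The vector $\theta=(2p,\,2\sqrt h\,\varepsilon\omega,\,\nu)$, with $\omega\in\{\pm1\}^n$ and $\nu\ge0$, gives

$$y(x)=p+\varepsilon\,\omega^\top z+\nu^\top\xi.\tag{12}$$

**Lemma 7.** *Condition on the current user, whose click probabilities are (12), where $\nu$ may depend on $\omega$. Suppose that $\mathbb E|\mathbb E[\omega_k\mid\mathcal H]|\le1/200$ for all $k$.*

1. *In the dense case, $\mathbb E\Delta_t\ge0.6Kn\varepsilon$.*
2. *In the sparse case, $\mathbb E[\Delta_t\mathbf 1_E]\ge0.4K\varepsilon$ for an event $E$ on which $\sum_{x\in D_t}\nu^\top\xi\le6400K\lambda\|\nu\|_1$.*

**Proof.** Let $M=\sum_{x\in X_t}(h-\omega^\top z)/2\in[0,Kh]$ count the wrong signs on the list. The number of listed items with $z_k\ne0$ is $K$ in the dense case. In the sparse case it is at most the number of such offered items, which has mean $40K/n$ and is independent of $(\omega,\mathcal H)$. Replacing $\omega$ by its conditional mean gives $\mathbb EM\ge Kh/2-40Kh/400=0.4Kh$ in both cases.

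In the dense case, when every support point occurs at least $K$ times, each listed item can be replaced by one with the same $\xi$ and $z=\omega$. Then $\Delta_t\ge2\varepsilon M$. Hence $\mathbb E\Delta_t\ge2\varepsilon(0.4-0.1)Kn$.

In the sparse case, let $E$ be the event that the stated bound holds and that at least $K$ items have $\xi=0$ and $\omega^\top z=1$. The number of these items is binomial with mean at least $18K$. The sum $\sum\nu^\top\xi$ has mean $320K\lambda\|\nu\|_1$. The Chernoff and Markov inequalities give $\mathbb P(E^c)\le0.1$.

Let $M'$ count the offered items with $\xi\ne0$, so $\mathbb EM'=640Kn\lambda\le0.1K$. On $E$, replacing the listed items that have $\xi=0$ and a wrong sign shows that $\Delta_t\ge2\varepsilon(M-M')$. Hence $\mathbb E[\Delta_t\mathbf 1_E]\ge2\varepsilon(0.4-0.1-0.1)K$. $\square$

### Parts 1 and 2

Let $n=\lfloor(d-1)/2\rfloor\ge d/3$. Give each of the clusters $2,\dots,m$ exactly $\lfloor u/(2m)\rfloor$ users, and give cluster 1 the rest. The shares of users satisfy $\pi_1\ge1/2$ and $\pi_j\ge1/(4m)$, so $\sum_{j\ge2}\sqrt{\pi_j}\ge\sqrt m/4$.

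Let $J_1=\emptyset$, and let $J_2,\dots,J_m$ be distinct $r$-subsets of $[n]$. Cluster $j$ uses (12) with its own signs and

$$\nu_j=\gamma\mathbf 1_{J_j},\qquad\varepsilon_j=c_0p\sqrt{\frac n{h\pi_jT}},\qquad c_0=\frac1{2000}.$$

Take $p=1/(8K)$ for part 1. For part 2, take the dense distribution and $p=s/K\le1/8$.

The vectors $\nu_j$ provide the gap $\gamma$. Since $\pi_jT\ge n^2$, we have $h\varepsilon_j\le c_0p$ and $\|\theta_j\|^2\le5p^2+r\gamma^2\le1$. All click probabilities lie in $[p/2,1/2]$.

Flip sign $k$ of cluster $j$. Each examined item with $z_k\ne0$ contributes divergence at most $16\varepsilon_j^2/p$. The expected number of such items in a round of cluster $j$ is at most $2/p$ in the dense case, and at most $40K/n=5/(np)$ in the sparse case. The total divergence is thus at most

$$\pi_jT\cdot\frac{5h}{np}\cdot\frac{16\varepsilon_j^2}p=80c_0^2.$$

By (11), Lemma 7 applies in every round.

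For part 1, the dense distribution has $s_t^*\le1$ in cluster 1 and $s_t^*\le1+3rb$ in the others. The regret is therefore at least

$$0.6c_0Kp\,n\sqrt T\Big(e^{-2}\sqrt{\pi_1}+e^{-2-6rb}\sum_{j\ge2}\sqrt{\pi_j}\Big).$$

The sparse distribution has $s_t^*\le1+6400ra$ on $E$, so its regret is at least

$$0.4c_0Kp\sqrt{nT}\,e^{-2-12800ra}\sum_j\sqrt{\pi_j}.$$

The minimax regret is at least the average of these two bounds.

For part 2, we have $Kn\varepsilon_j\le c_0$ and $K\nu_j^\top\xi\le3rb\le1/2$. Every click probability thus lies in $[(s-1)/K,(s+1)/K]$. Using $\ln(1-y)\ge-y-y^2$, we get $Q_t^*\ge e^{-s-2}$. Lemmas 7 and 8 give regret at least $0.6c_0\,se^{-s-2}\,n\sqrt T\sum_j\sqrt{\pi_j}$, as required.

### Part 3

Each user now has her own independent sign $\omega$, which selects one of two known weight vectors. Let $p=1/(8K)$, and let $c_1$ be a small absolute constant. Since $R_t\ge0$, it suffices to consider the first $T_0\le T$ rounds.

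*The bound $u/b^2$.* Take $T_0=\lfloor c_1u/b^4\rfloor$, $\varepsilon=b^2p$ and $\theta=(2p,\,2\varepsilon\omega,\,\gamma\omega/2)$. Items are uniform on four points:

- the *ordinary* items $(\frac12,\pm\frac12,0)$, with $y=p\pm\varepsilon\omega$;
- the *revealing* items $(\frac14,0,\pm\sqrt{2\lambda})$, with $y=p/2\pm\omega\gamma\sqrt{\lambda/2}$.

The second moment is $\mathrm{diag}(\frac5{32},\frac18,\lambda)$. Since $\gamma\sqrt\lambda=8bp$, revealing items have $y\in[p/4,3p/4]$. Also $Q_t^*\ge3/4$. Take the item sets so large that each point occurs at least $K$ times, except with probability $1/(8KT_0)$ per round.

Let $\bar R$ be the average regret on a fixed user. When all points occur $K$ times, each listed revealing item loses mass at least $p/4$. The expected number shown to her is thus at most $16\bar R/(3p)+1$, and at most twice this given her sign.

Ordinary items contribute divergence at most $2b^4$ per visit, and each revealing item contributes at most $1024b^2p$. The divergence for her sign is therefore $O(c_1+b^2\bar R+b^2)$.

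Either $\bar R\ge c_1/b^2$, or the left side of (11) is at most $1/2$. In the second case, let $z\in\{0,\pm1\}$ be the sign of an item's second coordinate. When all points occur $K$ times, $\Delta_t\ge\varepsilon\sum_{x\in X_t}(1-\omega z)$. Hence $\mathbb E\Delta_t\ge K\varepsilon/4$ at each of her visits, and

$$\bar R\ge\frac{T_0}u\cdot\frac{3K\varepsilon}{16}=\Omega(1/b^2).$$

Summing over users proves the bound.

*The bound $u/a$.* Use the sparse distribution with $n=1$. In (12), take

$$\varepsilon=ap,\qquad\nu=q+\gamma\omega/2,\qquad q=\frac1{4K\lambda}\le\frac14.$$

Here $\gamma=4aq\le q$, so the instance is valid and items with $\xi\ne0$ have $y\ge p/2+q/4$. One visit contributes divergence at most

$$32K\varepsilon^2/p+640K\lambda\cdot4\gamma^2/q=O(a^2).$$

With $T_0=\lfloor c_1u/a^2\rfloor$, Lemma 7 therefore applies in each of the first $T_0$ rounds. On its event $E$, we have $s_t^*\le2401$. The regret is thus $\Omega(T_0K\varepsilon)=\Omega(u/a)$. $\square$

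## C. Technical Lemmas

**Proof of Lemma 1.** The polynomials $\sqrt{2k+1}\,P_k(1-2z)$ are orthonormal on $[0,1]$, and $|P_k|\le P_k(1)=1$ on $[-1,1]$. Hence $|g|\le\iota^2$ and $\int_0^1g^2=\iota^2$. Moreover, $\int_0^1gf=f(0)$ for every polynomial $f$ of degree below $\iota$.

Given $\sigma_x=z$, item $x$ is clicked with probability $y(x)f(z)$, where

$$f(z)=\prod_{x'\in P\setminus\{x\}}(1-zy(x'))\le1.$$

This gives the second-moment bound.

The coefficient of $z^k$ in $f$ is at most $2^k/k!$ in absolute value. The terms of degree below $\iota$ integrate against $g$ to $f(0)=1$. The others contribute at most

$$\iota\sum_{k\ge\iota}\frac{2^k}{k!}\le\iota e^42^{-\iota}\le59N^{-3}\le\frac1T.\qquad\square$$

**Lemma 8.** *In every round, $Q_t^*\Delta_t\le R_t\le8\phi(s_t^*)\varrho_t+11\varrho_t^2$.*

**Proof.** Drop the index $t$ and sort both lists, so that $\delta_k=y_k^*-y_k\ge0$. Then

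$$R=\int_0^1\sum_k\delta_k\prod_{l\ne k}(1-y_l-\alpha\delta_l)\,d\alpha.$$

Each product lies between $Q^*$ and $e^{1-s-\alpha\Delta}$. This gives the lower bound, and also $R\le e^{1-s}\min\{1,\Delta\}$.

If $\Delta\le1$, then $R\le e^{2-s^*}\Delta=e^2\phi(s^*)\varrho$. If $\Delta>1$, then $\varrho\ge1/(2+s)$. Since $(2+s)^2e^{-s}\le4$, we get $R\le4e\varrho^2$. $\square$

**Lemma 9.** *Consider finite adapted sequences, with bars denoting conditional means given the past.*

1. *If $U_k\in[0,1]$, each of the inequalities $\frac12\sum\bar U_k-\iota\le\sum U_k\le2\sum\bar U_k+\iota$ fails with probability at most $e^{-\iota}$.*
2. *If $Y_k$ are positive semidefinite $d\times d$ matrices with $\|Y_k\|\le B$, then for $\nu>0$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum Y_k\Big)\le\frac\nu2\ \text{ and }\ \lambda_{\min}\Big(\sum\bar Y_k\Big)\ge\nu\Big)\le de^{-\nu/(8B)}.$$
*For $B=9\iota/\gamma^2$ and $\nu\ge4\Lambda$, the right side is at most $de^{-\iota}$.*

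**Proof.** For $U\in[0,1]$, convexity gives $\mathbb Ee^U\le e^{2\mathbb EU}$ and $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Part 1 is Markov's inequality for the resulting supermartingales. Part 2 is Theorem 3.1 of Tropp (2011) with deviation parameter $1/2$. $\square$

**Lemma 10.** *Fix a user $i$ with weight vector $\theta$. With probability at least $1-e^{-\iota}$, the following hold at all times and for every value of the parameter $\gamma$.*

1. *If $G_i(\hat\theta_i)\succeq\Lambda I$ or $G_i(\theta)\succeq\Lambda I$, then $\|\hat\theta_i-\theta\|<\gamma/4$.*
2. *If $G_i(\theta)\succeq2\Lambda I$, then $G_i(\hat\theta_i)\succeq\Lambda I$.*

**Proof.** We start with the standard Hellinger bound for maximum likelihood (see Zhang 2006). Let $\mathcal N$ be an $\varepsilon$-net of the unit ball with $\varepsilon=(KT)^{-2}$ and $|\mathcal N|\le(3/\varepsilon)^d\le N^{2d}$.

For the $k$-th examined item $x_k$, let $o_k$ be its outcome. Let $p_k$ and $\hat p_k$ be the Bernoulli laws with means $y_k=\theta^\top x_k$ and $\hat y_k=\hat\theta_i^\top x_k$. For $\vartheta\in\mathcal N$, clip $\vartheta^\top x_k$ to $[0,1]$, and let $\bar p_k$ be the corresponding Bernoulli law with $\varepsilon$ added to both masses. Put $A_k=\sum_o\sqrt{p_k(o)\bar p_k(o)}$.

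The products $\prod_kA_k^{-1}\sqrt{\bar p_k(o_k)/p_k(o_k)}$ form a nonnegative martingale of mean one. By Ville's inequality, with probability at least $1-e^{-\iota}$, they stay below $|\mathcal N|e^\iota$ for all $\vartheta\in\mathcal N$.

Take the net point nearest to $\hat\theta_i$. Then $\hat p_k\le\bar p_k\le\hat p_k+2\varepsilon$. Since $\theta$ is feasible in the likelihood problem,

$$\prod_k\sqrt{\frac{\bar p_k(o_k)}{p_k(o_k)}}\ge e^{-1/2},\qquad\text{and also}\qquad A_k\le1-\tfrac12\big(\sqrt{y_k}-\sqrt{\hat y_k}\big)^2+2\sqrt\varepsilon.$$

There are at most $KT$ examined items. Taking logarithms gives

$$\sum_k\frac{(y_k-\hat y_k)^2}{y_k+\hat y_k}\le2\sum_k\big(\sqrt{y_k}-\sqrt{\hat y_k}\big)^2\le2(2\ln|\mathcal N|+2\iota+5)\le6d\iota,\tag{13}$$

with the convention $0/0=0$.

Suppose $\delta=\|\hat\theta_i-\theta\|\ge\gamma/4$ and $G_i(\vartheta)\succeq\Lambda I$ for some $\vartheta\in\{\theta,\hat\theta_i\}$. We have

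$$y_k+\hat y_k\le2\vartheta^\top x_k+\delta\le(8\delta/\gamma)(\vartheta^\top x_k+\gamma).$$

The left side of (13) is then at least $\gamma\delta\Lambda/8\ge\gamma^2\Lambda/32>6d\iota$, a contradiction. This proves part 1.

Under the hypothesis of part 2, part 1 gives $\hat y_k+\gamma\le\frac54(y_k+\gamma)$. Hence $G_i(\hat\theta_i)\succeq\frac45G_i(\theta)\succeq\Lambda I$. $\square$

**Lemma 11.** *If $d\ge2$, $\|x\|\le1$ and $\mathbb E[xx^\top]\succeq\lambda I$, then some unit vector $v$ has $\mathrm{Var}((v^\top x)^2)\ge\lambda^2/2$. In particular, $(v^\top x)^2$ is not sub-Gaussian with variance parameter $\lambda^2/(8\ln4)$.*

**Proof.** Project $x$ onto the plane of two orthogonal eigenvectors of $\mathbb E[xx^\top]$, with eigenvalues $\lambda_1,\lambda_2\ge\lambda$. Let $v$ be uniform on the unit circle of this plane. For every symmetric $2\times2$ matrix $A$,

$$\mathbb E_v(v^\top Av)^2=\frac{2\operatorname{tr}(A^2)+(\operatorname{tr}A)^2}8.$$

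Apply this to $xx^\top$ and to its mean, and use $\mathbb E\|x\|^4\ge(\lambda_1+\lambda_2)^2$ for the projected vector. This gives

$$\mathbb E_v\mathrm{Var}\big((v^\top x)^2\big)\ge\frac{3(\lambda_1+\lambda_2)^2-2(\lambda_1^2+\lambda_2^2)-(\lambda_1+\lambda_2)^2}8=\frac{\lambda_1\lambda_2}2.$$

The last claim follows because the variance of a sub-Gaussian variable is at most its variance parameter. $\square$
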